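\documentclass[preprint]{elsarticle}

\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\journal{}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A short proof of the one-dimensional implementation of zero-determinant strategies in finite games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A zero-determinant strategy lets one player of a repeated game fix the long-run average of a quantity, whatever the other players do.
For finite stage games without discounting, Ueda proved that any quantity controlled by such a strategy is also controlled by one that moves only between neighboring actions, once the actions are suitably numbered.
We give a self-contained proof of this theorem in which no transition probability has to be constructed or checked.
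Its only tool is the fact that the possible means of a function on a finite set fill the interval between its minimum and its maximum.
The same fact gives a short proof of Ueda's second theorem, that in a finite two-player potential game with non-constant payoff difference, one of the players has a zero-determinant strategy fixing the average of that difference.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Press and Dyson \cite{PreDys2012} found that a player of the repeated prisoner's dilemma can impose a linear relation on the average payoffs of both players.
The memory-one strategies they introduced for this purpose are known as zero-determinant (ZD) strategies.
Akin \cite{Aki2016} showed that the relation holds against opponents with arbitrary memory, and McAvoy and Hauert \cite{McAHau2016} extended the theory to general action spaces.

Later work asked when such control is possible and how simple the controlling strategy can be.
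For finite games without discounting, Ueda \cite{Ued2022b} characterized the existence of ZD strategies by a sign condition on two actions.
Dimou and McAvoy \cite{DimMcA2025} characterized the relations enforceable with arbitrary memory in discounted games, and Ueda \cite{Ued2026} studied control by feedback in stochastic games.

Our subject is the implementation theorem of Ref.~\cite{Ued2023}.
It states that, in a finite game without discounting, a ZD strategy can be replaced by one that controls the same quantity and moves only between nearest neighbors in a suitable numbering of the actions.
The only earlier proof known to us is the original one.
It starts from the existence criterion of Ref.~\cite{Ued2022b}, splits the controlled quantity into vectors indexed by an action and a sign, and assembles a strategy from these pieces.
It then verifies the range of the probabilities, their normalization and the ZD identity, the last two by shifting indices in sums.

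We replace this construction and its verification by one inequality.
Once the coefficients in the definition of a ZD strategy are fixed, the definition merely prescribes one mean for each previous action profile.
A strategy using only permitted moves therefore exists exactly when each prescribed mean lies in a certain interval.
With all moves permitted, this test supplies the numbering, so we need not quote the existence criterion.
With only nearest-neighbor moves permitted, it supplies the strategy.
The argument covers every numbering allowed in Ref.~\cite{Ued2023}.

Section \ref{sec:preliminaries} fixes the setting, and Section \ref{sec:oneD} proves the implementation theorem.
In Section \ref{sec:potential} the same idea yields the second theorem of Ref.~\cite{Ued2023}, on two-player potential games with non-constant payoff difference.
Section \ref{sec:discussion} records what is borrowed from earlier work and extends the argument to actions arranged on a 2-connected graph.
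Section \ref{sec:conclusion} closes the paper.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Repeated games}
Each player $j\in\{1,\dots,N\}$ has a finite action set $A_j$ and a payoff function $s_j$ on $\mathcal{A}:=\prod_{i} A_i$.
We write an action profile as $\bm{a}=(a_j,a_{-j})$, with $a_{-j}\in A_{-j}:=\prod_{i\neq j}A_i$.
The game is repeated infinitely often without discounting.
A time-independent memory-one strategy of player $j$ assigns to each previous profile $\bm{a}'\in\mathcal{A}$ a probability distribution $T_j(\cdot\,|\,\bm{a}')$ on $A_j$.
The action in the first round plays no role below.

\subsection{Zero-determinant strategies}
We use the definition of Ref.~\cite{Ued2023}.

\begin{definition}
\label{def:ZDS}
Let $B:\mathcal{A}\to\mathbb{R}$ with $B\not\equiv0$.
A time-independent memory-one strategy $T_j$ is a \emph{ZD strategy controlling $B$} if there are coefficients $c:A_j\to\mathbb{R}$, not all equal, such that
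\begin{align}
 \sum_{a_j} c(a_j)\left[T_j(a_j|\bm{a}')-\delta_{a_j,a'_j}\right] = B(\bm{a}') \quad (\forall \bm{a}'\in\mathcal{A}),
 \label{eq:ZDS}
\end{align}
where $\delta$ is the Kronecker delta.
\end{definition}

Moving the second term to the right, we write Eq.~(\ref{eq:ZDS}) as
\begin{align}
 \sum_{a_j} c(a_j)\,T_j(a_j|\bm{a}') = c(a'_j)+B(\bm{a}') \quad (\forall \bm{a}'\in\mathcal{A}).
 \label{eq:mean}
\end{align}
A constant $c$ would force $B\equiv0$, so the requirement that the coefficients are not all equal never needs a separate check.

Equation (\ref{eq:mean}) also shows the known effect of a ZD strategy.
If $\bm{a}^{(t)}$ is the profile in round $t$, then $\mathbb{E}[B(\bm{a}^{(t)})]=\mathbb{E}[c(a_j^{(t+1)})]-\mathbb{E}[c(a_j^{(t)})]$.
These terms telescope, so their time average tends to zero for all strategies of the other players.

\subsection{Potential games}
A game is a \emph{potential game} \cite{MonSha1996} if there is a function $\Phi$ on $\mathcal{A}$ such that, for every $j$, the difference $\Phi-s_j$ does not depend on $a_j$.
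For two players, the payoffs then have the form \cite{Ui2000}
\begin{align}
 s_1(\bm{a})=\phi_1(a_1)+\phi_{12}(\bm{a}), \qquad s_2(\bm{a})=\phi_2(a_2)+\phi_{12}(\bm{a}).
 \label{eq:interaction}
\end{align}
Indeed, one may take $\phi_1=\Phi-s_2$, $\phi_2=\Phi-s_1$ and $\phi_{12}=s_1+s_2-\Phi$.

\section{One-dimensional realization of ZD strategies}
\label{sec:oneD}

\subsection{Main result}
We begin with the interval test.

\begin{lemma}
\label{lem:interval}
Fix $B\not\equiv0$, a function $c:A_j\to\mathbb{R}$, and a non-empty set $S(k)\subseteq A_j$ for each $k\in A_j$.
There is a ZD strategy controlling $B$ with coefficients $c$ that moves from each action $k$ only into $S(k)$ if and only if
\begin{align}
 \min_{S(k)} c \;\leq\; c(k)+B(k,a_{-j}) \;\leq\; \max_{S(k)} c \quad (\forall k,\ \forall a_{-j}).
 \label{eq:interval}
\end{align}
\end{lemma}

\begin{proof}
Separately for each profile $(k,a_{-j})$, Eq.~(\ref{eq:mean}) asks for a distribution on $S(k)$ under which $c$ has mean $c(k)+B(k,a_{-j})$.
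A mean lies between the minimum and the maximum, and every value between them is obtained by mixing a minimizer with a maximizer.
\end{proof}

Let $L:=|A_j|$.
Given a numbering $1,\dots,L$ of the actions, a strategy is \emph{one-dimensional} if $T_j(a_j|\bm{a}')=0$ whenever $|a_j-a'_j|>1$.
The following is Theorem 1 of Ref.~\cite{Ued2023}, with its convention on the numbering written out.

\begin{theorem}
\label{thm:oneD}
In a finite game, suppose that player $j$ has a ZD strategy controlling $B$.
Then the actions of player $j$ can be numbered $1,\dots,L$ so that
\begin{align}
 B(1,a_{-j})\geq 0\geq B(L,a_{-j}) \quad (\forall a_{-j}).
 \label{eq:sign}
\end{align}
For every such numbering, player $j$ has a one-dimensional ZD strategy controlling $B$.
\end{theorem}

\begin{proof}
The coefficients of the given strategy satisfy (\ref{eq:interval}) with $S(k)=A_j$.
Hence $B(k,\cdot)\geq0$ if $k$ has the smallest coefficient, and $B(k,\cdot)\leq0$ if $k$ has the largest.
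These two actions differ, since the coefficients are not all equal.
Calling them $1$ and $L$ gives (\ref{eq:sign}).

Now take any numbering satisfying (\ref{eq:sign}), and put $W:=\max_{\mathcal{A}}|B|>0$.
Apply Lemma \ref{lem:interval} with $c(k)=Wk$ and $S(k)=\{k-1,k,k+1\}\cap\{1,\dots,L\}$.
After division by $W$, condition (\ref{eq:interval}) reads
\begin{align}
 \max\{1,k-1\} \;\leq\; k+\frac{B(k,a_{-j})}{W} \;\leq\; \min\{L,k+1\}.
 \label{eq:key}
\end{align}
The left inequality for $k=1$ and the right inequality for $k=L$ are (\ref{eq:sign}).
All the others follow from $|B|\leq W$.
\end{proof}

As in Ref.~\cite{Ued2023}, the resulting strategy satisfies Eq.~(\ref{eq:ZDS}) at every profile in $\mathcal{A}$, and the order of the intermediate actions is arbitrary.
The second paragraph of the proof uses only (\ref{eq:sign}) and $B\not\equiv0$.
We have therefore also reproved both directions of the existence criterion of Ref.~\cite{Ued2022b}: a quantity $B\not\equiv0$ is controlled by a ZD strategy of player $j$ if and only if (\ref{eq:sign}) holds for some numbering.

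\subsection{Explicit strategies}
The proof needs no formula for the strategy, but formulas are easy to read off.
After the profile $\bm{a}'=(k,a'_{-j})$, any distribution on $S(k)$ with mean $k+B(\bm{a}')/W$ will do.
Standard stochastic rounding gives the rule
\begin{align}
 a_j=\left\lfloor k+\frac{B(\bm{a}')}{W}+U\right\rfloor,
\end{align}
where $U$ is uniform on $[0,1)$ and is drawn afresh in each round.
This rule takes one step in the direction of the sign of $B(\bm{a}')$ with probability $|B(\bm{a}')|/W$, so it is exactly the strategy of Ref.~\cite{Ued2023}.
Mixing the two ends of $S(k)$ gives another solution, which moves from an intermediate action $k$ to $k\pm1$ with probabilities $(1\pm B(\bm{a}')/W)/2$.

If one numbering is enough, a given ZD strategy $T_j$ can even be converted directly, without Lemma \ref{lem:interval} or condition (\ref{eq:sign}).
Number the actions so that its coefficients satisfy $c(1)\leq\dots\leq c(L)$, and put $V:=c(L)-c(1)>0$.
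Draw the action $b$ that $T_j$ would have played.
With probability $|c(b)-c(k)|/V$ take one step from $k$ toward $b$, and otherwise stay at $k$.
A step toward $b$ cannot leave $A_j$.
By the monotonicity of $c$ and Eq.~(\ref{eq:mean}), the mean displacement is
\begin{align}
 \sum_b T_j(b|\bm{a}')\,\frac{c(b)-c(k)}{V}=\frac{B(\bm{a}')}{V}.
\end{align}
The new strategy thus satisfies Eq.~(\ref{eq:mean}) with coefficients $k\mapsto Vk$.

\section{ZD strategies in two-player potential games}
\label{sec:potential}
Given any representation (\ref{eq:interaction}), put
\begin{align}
 u:=\min\phi_1-\min\phi_2, \qquad v:=\max\phi_1-\max\phi_2.
\end{align}
Theorem 2 of Ref.~\cite{Ued2023} is the case $\kappa=(u+v)/2$ of the following statement.

\begin{theorem}
\label{thm:potential}
Consider a finite two-player potential game in which $\phi_1$ and $\phi_2$ are not both constant, and let $B:=s_1-s_2-\kappa$.
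Player $1$ has a ZD strategy controlling $B$ if $u\leq\kappa\leq v$, and player $2$ has one if $v\leq\kappa\leq u$.
In each case the strategy can be chosen to depend only on the opponent's previous action.
\end{theorem}

\begin{proof}
We have $B(\bm{a})=\phi_1(a_1)-\phi_2(a_2)-\kappa$, so $B\not\equiv0$.
If $u\leq\kappa\leq v$, then $\phi_2(a'_2)+\kappa$ lies in $[\min\phi_1,\max\phi_1]$ for every $a'_2$.
Player $1$ can therefore answer $a'_2$ with a distribution under which $\phi_1$ has mean $\phi_2(a'_2)+\kappa$.
This is Eq.~(\ref{eq:mean}) with $c=-\phi_1$.
If $v\leq\kappa\leq u$, then $\phi_1(a'_1)-\kappa$ lies in $[\min\phi_2,\max\phi_2]$, and player $2$ can give $\phi_2$ this mean.
This is Eq.~(\ref{eq:mean}) with $c=\phi_2$.
\end{proof}

The strategy is Tit-for-Tat in the mean: the player whose $\phi_j$ has the wider range copies the opponent's last value, up to a shift and in expectation.
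That Tit-for-Tat itself is a ZD strategy in non-trivial symmetric potential games was shown in Ref.~\cite{Ued2022}.
Dimou and McAvoy \cite{DimMcA2025} showed, in their framework, that enforceable additive constraints can be enforced by reacting only to the opponent's last action.
The proof above is a direct instance of the same idea.

\section{Discussion}
\label{sec:discussion}
Several ingredients of Section \ref{sec:oneD} come from earlier work.
Reading the ZD identity as a conditional mean goes back to McAvoy and Hauert \cite{McAHau2016}, and is also used in Refs.~\cite{DimMcA2025,Ued2026}.
Their two-point strategies attain a prescribed mean by mixing two fixed actions.
Inequalities similar to (\ref{eq:interval}), without restrictions on the moves, appear for a security game in Ref.~\cite{CCHet2026}.
The use of the smallest and largest coefficients is the necessity argument of Ref.~\cite{Ued2022b}.
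The constant $W$ and the coefficients proportional to the action number come from Ref.~\cite{Ued2023}, where these coefficients serve to verify a strategy already built.
Our contribution is to fix the coefficients first and apply the interval test to the permitted moves.
This makes the decomposition by signs, the formulas for the strategy and the summations unnecessary.

The proof barely uses the fact that the actions lie on a line.
Call a graph \emph{2-connected} if it has at least three vertices and the deletion of any one vertex leaves a connected graph.
For the following extension, and only there, we quote a theorem of Lempel, Even and Cederbaum.

\begin{proposition}[\cite{LEC1967,EveTar1976}]
\label{prop:st}
Let $\{p,q\}$ be an edge of a 2-connected graph with $L$ vertices.
The vertices can be numbered $1,\dots,L$ so that $p$ is $1$, $q$ is $L$, and every other vertex has both a lower-numbered and a higher-numbered neighbor.
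\end{proposition}

Given an undirected graph $H$ on $A_j$, we say that a strategy \emph{moves along $H$} if it always repeats its previous action or passes to a neighbor of it.

\begin{theorem}
\label{thm:graph}
In a finite game with $|A_j|\geq3$ and $|A_{-j}|\geq2$, the following conditions on $H$ are equivalent.
\begin{enumerate}[(i)]
 \item $H$ is 2-connected.
 \item Every function $B:\mathcal{A}\to\mathbb{R}$ controlled by a ZD strategy of player $j$ is controlled by one that moves along $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $S(k)$ consist of $k$ and its neighbors in $H$.

Assume (i), and let $p$ and $q$ be the first and last actions of a numbering satisfying (\ref{eq:sign}).
Renumber the actions by applying Proposition \ref{prop:st} to $H$ with the edge $\{p,q\}$ added if it is missing.
Then (\ref{eq:sign}) still holds, and hence so does (\ref{eq:key}).
The added edge touches only $p$ and $q$, which are not isolated in $H$.
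So in $H$ itself every $k>1$ has a lower neighbor and every $k<L$ has a higher one.
Thus (\ref{eq:key}) implies (\ref{eq:interval}) for $c(k)=Wk$, which gives (ii).

If (i) fails, choose $w$ such that $H-w$ is disconnected, and let $K$ be one of its components.
Let $B(k,\cdot)$ take both signs for each $k\in K$ and vanish for $k\notin K$.
At least two actions lie outside $K$, so some numbering satisfies (\ref{eq:sign}), and a ZD strategy controlling $B$ exists.
Suppose that such a strategy, with coefficients $c$, moves along $H$.
By (\ref{eq:interval}), each $k\in K$ has a neighbor with larger $c$ and a neighbor with smaller $c$, and both lie in $K\cup\{w\}$.
On this set $c$ is then non-constant but attains both its maximum and its minimum at $w$, a contradiction.
\end{proof}

A path is not 2-connected, which explains why the numbering in Theorem \ref{thm:oneD} must in general be adapted to $B$.
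On a ring, the actions may be placed in any order fixed in advance.

\section{Concluding remarks}
\label{sec:conclusion}
We have derived both main theorems of Ref.~\cite{Ued2023} from the definition of a ZD strategy by checking that certain numbers are possible means.
For the one-dimensional implementation these numbers are $k+B(k,a_{-j})/W$.
For potential games they are the shifted values of the opponent's $\phi_j$.

We have treated only finite action sets, perfect monitoring and undiscounted payoffs.
With discounting, the prescribed mean also involves the discount factor and the initial distribution \cite{McAHau2016}, so inequality (\ref{eq:key}) is no longer the relevant one.
We have not determined which discount factors allow a one-dimensional implementation.

\begin{thebibliography}{99}

\bibitem{PreDys2012}
W.~H. Press, F.~J. Dyson, Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent, Proc. Natl. Acad. Sci. USA 109 (2012) 10409.

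\bibitem{Aki2016}
E.~Akin, The iterated Prisoner's Dilemma: good strategies and their dynamics, in: Ergodic Theory, Advances in Dynamical Systems, De Gruyter, 2016, p.~77.

\bibitem{McAHau2016}
A.~McAvoy, C.~Hauert, Autocratic strategies for iterated games with arbitrary action spaces, Proc. Natl. Acad. Sci. USA 113 (2016) 3573.

\bibitem{Ued2022b}
M.~Ueda, Necessary and sufficient condition for the existence of zero-determinant strategies in repeated games, J. Phys. Soc. Jpn. 91 (2022) 084801.

\bibitem{DimMcA2025}
N.~Dimou, A.~McAvoy, Expectation-enforcing strategies for repeated games, arXiv:2511.19828 (2025).

\bibitem{Ued2026}
M.~Ueda, Feedback autocratic strategies in stochastic games, arXiv:2610.36683 (2026).

\bibitem{Ued2023}
M.~Ueda, On the implementation of zero-determinant strategies in repeated games, arXiv:2306.05597 (2023).

\bibitem{MonSha1996}
D.~Monderer, L.~S. Shapley, Potential games, Games Econ. Behav. 14 (1996) 124.

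\bibitem{Ui2000}
T.~Ui, A Shapley value representation of potential games, Games Econ. Behav. 31 (2000) 121.

\bibitem{Ued2022}
M.~Ueda, Unbeatable Tit-for-Tat as a zero-determinant strategy, J. Phys. Soc. Jpn. 91 (2022) 054804.

\bibitem{CCHet2026}
Z.~Cheng, G.~Chen, Y.~Hong, M.~Cao, M.~Skoglund, Zero-determinant strategy for moving target defense: existence, performance, and computation, arXiv:2605.07854 (2026).

\bibitem{LEC1967}
A.~Lempel, S.~Even, I.~Cederbaum, An algorithm for planarity testing of graphs, in: Theory of Graphs (International Symposium, Rome, 1966), Gordon and Breach, 1967, p.~215.

\bibitem{EveTar1976}
S.~Even, R.~E. Tarjan, Computing an $st$-numbering, Theor. Comput. Sci. 2 (1976) 339.

\end{thebibliography}

\end{document}
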